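\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lte}{L_{2\mathrm{e}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Lur'e Systems with Overlapping Scaled Relative Graphs\\ and the Cycloid Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaled Relative Graph (SRG) analysis bounds the incremental $L_2$-gain of a Lur'e system by the reciprocal of the distance between two planar sets. We show how to certify loops for which these sets overlap, by comparing only signals of matching bandwidth. For a scalar rational plant, possibly unstable, and a causal nonlinearity of finite incremental gain, we obtain a separation theorem that contains the incremental theorem of Krebbekx, T\'oth and Das. For memoryless slope-restricted nonlinearities it yields an explicit frequency-domain test, whose circles enclose a region bounded by two cycloids and may cut through the SRG. For a static nonlinearity with tight slope bounds, we prove that the SRG bound equals the true incremental gain if and only if the inverse Nyquist diagram comes closest to the critical disk at a real point. For the same nonlinearities and a single resonance with vanishing damping, the new test is asymptotically exact and admits slope intervals up to $\pi/2$ times wider than the circle criterion.
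\end{abstract}

\section{Introduction}

A Nyquist diagram shows at a glance whether a Linear Time Invariant (LTI) loop is stable, and with what margin. Its best known nonlinear counterpart is the circle criterion~\cite{sandberg,zames}, in which the critical point grows into a disk. For stability of an equilibrium this disk can be reduced by multipliers, as in the off-axis circle criterion~\cite{cho}. The classical multipliers do not preserve incremental positivity~\cite{kulkarni}, however, and the disk has remained the standard graphical test for incremental stability.

The Scaled Relative Graph (SRG)~\cite{ryu,chaffey} turns this test into a performance bound. Krebbekx, T\'oth and Das~\cite{ktd} added encirclement information to the SRG of the plant. They proved that a Lur'e system, with a possibly unstable plant, has incremental $L_2$-gain at most $1/r$ when two planar sets are a distance $r$ apart. Later work covers other interconnections~\cite{ktd2}, removes the chord assumption~\cite{softhard}, treats multivariable plants~\cite{hard}, and allows unbounded nonlinear components~\cite{unbounded}. All of these results require the sets to be disjoint, so for a scalar plant and a static nonlinearity they stop at the circle criterion. Nonlinear Bode diagrams~\cite{bode} give smaller gains, but for restricted classes of inputs. It is known that the circle criterion is not necessary, even for time-varying gains~\cite{hp,megretski}, and variational and nonquadratic Lyapunov methods can do better in state space~\cite{margaliot}. We know of no earlier explicit test on the Nyquist diagram that bounds the incremental gain beyond the circle criterion.

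In this paper we give such a test. We record the bandwidth of each signal along with its gain and phase, and require the plant and the nonlinearity to be separated only at matching bandwidth. The resulting Theorem~\ref{thm:main} applies to scalar rational plants and causal operators of finite incremental gain, and it contains the incremental theorem of~\cite{ktd}. For memoryless slope-restricted nonlinearities it reduces to one inequality on the frequency response, the \emph{cycloid criterion} (Theorem~\ref{thm:cycloid}). For static nonlinearities with tight slope bounds we then prove two exactness results. Theorem~\ref{thm:dichotomy} identifies all plants for which the bound of~\cite{ktd} can be improved. Theorem~\ref{thm:resonance} shows that the cycloid criterion returns the true gain in the limit of a single lightly damped resonance.

Several ingredients are borrowed. The homotopy argument comes from~\cite{iqc,homotopy}, and its start at a stabilizing gain from~\cite{ktd}. The three-dimensional picture is a form of the Davis--Wielandt shell, see~\cite{dw}. The Hilbert transform was used to define nonlinear phase in~\cite{phase,signed}. Our key inequality uses the corrector function of first-order averaging~\cite{bm}, and the constant $2/\pi$ is familiar from square-wave parametric pumping of an oscillator.

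Sections~\ref{sec:prelim} and~\ref{sec:review} fix the setting and recall the result of~\cite{ktd}. Section~\ref{sec:gap} explains what the SRG overlooks, and Section~\ref{sec:main} contains the new criteria. Their exactness is studied in Section~\ref{sec:exact}. An unstable plant is treated in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The imaginary unit is $j$, the closed disk with center $x$ and radius $\rho$ is $D_\rho(x)$, and $\dist$ is the Euclidean distance in $\C$ or $\C\times\R$. Signals are real. We write $L_2=L_2[0,\infty)$, regarded as a subspace of $L_2(\R)$, and $\hat y(\omega)=\int y(t)e^{-j\omega t}dt$. Truncation to $[0,t]$ is denoted $P_t$, and $\Lte$ consists of the signals whose truncations all lie in $L_2$.

\subsection{Systems and Stability}

The incremental gain $\Gamma(H)$ of $H:L_2\to L_2$ is its Lipschitz constant. A causal $H$ extends to $\Lte$, where
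\begin{equation}\label{eq:trunc}
\norm{P_t(Hy_1-Hy_2)}\le\Gamma(H)\norm{P_t(y_1-y_2)}.
\end{equation}

Throughout, $G\ne0$ is a scalar, proper, real rational transfer function, and $\phi:L_2\to L_2$ is causal with $\phi(0)=0$ and $\Gamma(\phi)<\infty$. The Lur'e system with input $d$ is
\begin{equation}\label{eq:loop}
y=G(d-\phi y).
\end{equation}
It is \emph{well-posed} if every $d\in\Lte$ gives a unique $y\in\Lte$ and the map $T:d\mapsto y$ is causal. We put $\Gamma(T)=\infty$ if the loop is not well-posed or if $T$ does not map $L_2$ into $L_2$.

A gain $\kappa\in\R$ is \emph{stabilizing} if $\tilde G=G/(1+\kappa G)$ is proper and stable. In that case~\eqref{eq:loop} is equivalent to $y=\tilde G(d-(\phi-\kappa)y)$, and we write
\begin{equation}\label{eq:W}
W=\frac1G+\kappa=\frac1{\tilde G},\qquad m=\min_{\omega\in[0,\infty]}|W(j\omega)|>0 .
\end{equation}
Thus $W(j\omega)$ is the inverse Nyquist diagram shifted by $\kappa$. At its poles we set $|W|=\infty$.

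\subsection{Scaled Relative Graphs}

An \emph{increment} of $\phi$ is a pair $(y,u)=(y_1-y_2,\phi y_1-\phi y_2)$ with distinct $y_1,y_2\in L_2$. The set $\SRG(\phi)$ consists of all $z\in\C$ such that $|z|=\norm u/\norm y$ and $\re z=\langle u,y\rangle/\norm y^2$ for some increment. Sets are inverted by $z\mapsto1/\bar z$.

The h-convex hull of a set symmetric about $\R$ is its convex hull with respect to the hyperbolic geodesics of each half-plane. The extended SRG of~\cite{ktd}, denoted $\SRG'(G)$, is the union of two sets. The first is the h-convex hull of the Nyquist diagram. The second consists of the points for which the number of clockwise encirclements plus the number of open right half-plane poles of $G$ is positive.

\section{SRG Analysis of Lur'e Systems}\label{sec:review}

\subsection{The Separation Theorem}

We state the incremental part of the main theorem of~\cite{ktd} under our standing assumption $\Gamma(\phi)<\infty$, which is made explicit in~\cite{ktd2}. A set has the chord property if it contains the segment $[z,\bar z]$ with each of its finite points $z$.

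\begin{theorem}[\cite{ktd}]\label{thm:ktd}
Let $\SRG(\phi)$ be star-shaped about a real point $\kappa\in\SRG(\phi)$, and let $\SRG(\phi)$ or $\SRG(G)^{-1}$ have the chord property. If
\begin{equation}\label{eq:ktd}
\dist(\SRG'(G)^{-1},-\SRG(\phi))\ge r>0,
\end{equation}
then the loop has unique solutions and $\Gamma(T)\le1/r$.
\end{theorem}

The proof in~\cite{ktd} begins by deducing from~\eqref{eq:ktd} and the Nyquist criterion that $\kappa$ is stabilizing.

\subsection{Memoryless Nonlinearities}

For $\rho>0$, let $\Phi(\kappa,\rho)$ be the class of operators $(\phi y)(t)=\phi(t,y(t))$, measurable in $t$, with $\phi(t,0)=0$ and
\[
\kappa-\rho\le\frac{\phi(t,p)-\phi(t,q)}{p-q}\le\kappa+\rho\qquad(p\ne q).
\]
We call $\phi\in\Phi(\kappa,\rho)$ \emph{tight} if it is static, that is, independent of $t$, and the two bounds are the infimum and the supremum of its difference quotients. Every nonlinear Lipschitz function vanishing at zero is tight for exactly one pair $(\kappa,\rho)$. The small increments of such a function imitate any time-varying gain in the interval.

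\begin{lemma}\label{lem:secant}
Let $\phi\in\Phi(\kappa,\rho)$ be tight, let $y\in L_2$ be bounded with compact support, and let $\delta$ be measurable with $|\delta|\le\rho$. For each $\eta>0$ there are $\varepsilon>0$ and $y_*\in L_2$ such that, pointwise,
\[
\left|\varepsilon^{-1}\big(\phi(y_*+\varepsilon y)-\phi(y_*)\big)-(\kappa+\delta)y\right|\le\eta|y| .
\]
\end{lemma}

\begin{proof}
A Lipschitz function is the integral of its derivative. Hence there are points $p_1,p_2$ with $\phi'(p_1)<\kappa-\rho+\eta$ and $\phi'(p_2)>\kappa+\rho-\eta$. For small $\varepsilon$, the secant slopes between $p_i$ and $p_i+\varepsilon y(t)$ obey the same inequalities whenever $y(t)\neq0$. By continuity, some $p$ in the closed interval between $p_1$ and $p_2$ has a secant slope at distance less than $\eta$ from $\kappa+\delta(t)$. Let $y_*(t)$ be the first such $p$ in a fixed dense sequence in that interval, and put $y_*(t)=0$ where $y(t)=0$. This function is measurable, bounded and compactly supported.
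\end{proof}

Every $\phi\in\Phi(\kappa,\rho)$ has $\SRG(\phi)\subset D_\rho(\kappa)$. Gains $\delta$ with the two values $\pm\rho'$ produce the whole circle $|z-\kappa|=\rho'$, so by Lemma~\ref{lem:secant} the SRG of a tight $\phi$ is dense in the disk. For tight $\phi$, condition~\eqref{eq:ktd} therefore forces
\begin{equation}\label{eq:circle}
r\le m-\rho .
\end{equation}
We call $m-\rho$ the \emph{circle margin}. No more accurate computation of $\SRG(\phi)$ can improve it.

\section{What the SRG Overlooks}\label{sec:gap}

\subsection{An inconclusive test}

Consider
\begin{equation}\label{eq:example}
G(s)=\frac1{s^2+0.1s-1},\qquad\phi(y)=2y+\tfrac18\sin y .
\end{equation}
Here $\kappa=2$, $\rho=1/8$ and $W(s)=s^2+0.1s+1$. The point $W(j)=0.1j$ is interior to $D_\rho(0)$, so the sets in~\eqref{eq:ktd} overlap. Nevertheless, Section~\ref{sec:example} proves that $\Gamma(T)\le100$.

The reason is that the two components reach their common points with different signals. The plant gets there only with nearly sinusoidal signals, and on those the nonlinearity cannot supply the required phase shift.

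\subsection{The Cycloid}

Let $\mathcal C$ be the set of $\zeta\in\C$ for which $\re(\zeta e^{jt})$ is the first harmonic of $\delta(t)\cos t$, for some $2\pi$-periodic $\delta$ with $|\delta|\le1$. We have $\re(e^{-j\theta}\zeta)=\frac1\pi\int_0^{2\pi}\delta(t)\cos t\cos(t+\theta)\,dt$. The convex set $\mathcal C$ therefore has the $\pi$-periodic support function
\begin{equation}\label{eq:c}
c(\theta)=\frac1{2\pi}\int_0^{2\pi}|\cos\theta+\cos x|\,dx .
\end{equation}
On $[0,\pi]$ this equals $\frac2\pi\big(\sin\theta+(\frac\pi2-\theta)\cos\theta\big)$. The upper boundary of $\mathcal C$ is traced by
\[
\big(c(\theta)+jc'(\theta)\big)e^{j\theta}=1-\frac{2\theta-\sin2\theta}{\pi}+j\,\frac{1-\cos2\theta}{\pi},
\]
which is one arch of a cycloid, see Fig.~\ref{fig:cycloid}. We have $2/\pi\le c(\theta)\le1$, and $c(\theta)=1$ only if $\sin\theta=0$.

\begin{figure}[tb]
\centering
\begin{tikzpicture}[scale=1.7]
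\foreach \s in {1,-1}{
\filldraw[fill=gray!30,thick] plot[domain=0:360,samples=90,variable=\t]
({1-\t/180+sin(\t)/pi},{\s*(1-cos(\t))/pi});}
\draw[dashed] (0,0) circle (1);
\draw[->] (-1.25,0)--(1.25,0) node[right]{Re};
\draw[->] (0,-1.15)--(0,1.2) node[above]{Im};
\node at (0.4,0.25) {$\mathcal C$};
\node[above right] at (0,0.62) {\small $2/\pi$};
\node[below right] at (1,0) {\small $1$};
\end{tikzpicture}
\caption{The region $\mathcal C$ and the SRG disk (dashed) for slopes in $[-1,1]$.}
\label{fig:cycloid}
\end{figure}

So far this is a describing function calculation, which proves nothing about stability. The next section gives a bound that holds for all signals.

\section{Separation at Matching Bandwidth}\label{sec:main}

\subsection{Main result}

We make $L_2(\R)$ a complex Hilbert space. For $z\in\C$, let $z\cdot y$ be the real signal with transform $z\hat y(\omega)$ for $\omega>0$, and let $[u,y]=\frac1\pi\int_0^\infty\hat u\,\overline{\hat y}\,d\omega$. Then $\re[u,y]=\langle u,y\rangle$. For $y\ne0$ put
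\[
\zeta(y,u)=\frac{[u,y]}{\norm y^2},\qquad
\ell(y,u)=\left(\zeta(y,u),\frac{\norm{u-\zeta(y,u)\cdot y}}{\norm y}\right)\in\C\times\R .
\]
Splitting signals into their parts along and orthogonal to $\C\cdot y$ gives
\begin{equation}\label{eq:ell}
|\ell(y,u)-(z,0)|=\frac{\norm{u-z\cdot y}}{\norm y},\qquad
|\ell(y,u)-\ell(y,v)|\le\frac{\norm{u-v}}{\norm y}.
\end{equation}

The energy distribution of $y$ is the probability measure $d\mu_y=|\hat y|^2d\omega/(\pi\norm y^2)$ on $(0,\infty)$. The \emph{relative bandwidth} of a probability measure $\mu$ on $(0,\infty)$ is
\[
\sigma(\mu)=\min\left\{1,\ \inf_{\omega_0>0}\Big(\int(\omega/\omega_0-1)^2d\mu\Big)^{1/2}\right\}.
\]
If the second moment is finite, this is the standard deviation of the frequency divided by its root mean square.

\begin{definition}
The \emph{shell of $\phi$ at bandwidth $\sigma$} is
\[
\mathcal S_\sigma(\phi)=\{\ell(y,u)\mid(y,u)\text{ is an increment of }\phi,\ \sigma(\mu_y)\le\sigma\}.
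\]
Let $\mathcal M_G$ be the set of probability measures on $(0,\infty)$ with $\int|G(j\omega)|^{-2}d\mu<\infty$. For $\mu\in\mathcal M_G$ define $p_G(\mu)=(\zeta_\mu,h_\mu)$ by
\[
\zeta_\mu=-\int G(j\omega)^{-1}d\mu,\qquad h_\mu=\Big(\int|G(j\omega)^{-1}+\zeta_\mu|^2d\mu\Big)^{1/2}.
\]
\end{definition}

The distance to an empty shell is taken to be infinite.

\begin{theorem}\label{thm:main}
Let $\kappa$ be stabilizing and put $\phi_\tau=\kappa+\tau(\phi-\kappa)$. If
\begin{equation}\label{eq:main}
\dist\big(p_G(\mu),\mathcal S_{\sigma(\mu)}(\phi_\tau)\big)\ge r>0\qquad\text{for all }\mu\in\mathcal M_G,\ \tau\in[0,1],
\end{equation}
then~\eqref{eq:loop} is well-posed and $\Gamma(T)\le1/r$. The hypotheses of Theorem~\ref{thm:ktd} imply these hypotheses, with the same $\kappa$ and $r$.
\end{theorem}

\begin{proof}
\emph{Step 1: a bound on finite-energy solutions.} Take two solutions of the loop with $\phi_\tau$ whose inputs and outputs are in $L_2$. Let $d$, $y$ and $u$ be the differences of the inputs, the outputs and the values of $\phi_\tau$, and suppose $y\ne0$. From $y=\tilde G(d-u+\kappa y)$ we get $\hat u-\hat d=-\hat y/G(j\omega)$. Hence $\mu_y\in\mathcal M_G$ and $\ell(y,u-d)=p_G(\mu_y)$. Since $\ell(y,u)\in\mathcal S_{\sigma(\mu_y)}(\phi_\tau)$, \eqref{eq:ell} and~\eqref{eq:main} give
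\begin{equation}\label{eq:apriori}
r\norm y\le\norm d .
\end{equation}

\emph{Step 2: homotopy.} Call $\tau$ good if the loop with $\phi_\tau$ is well-posed and its closed-loop map $T_\tau$ sends $L_2$ into $L_2$. For good $\tau$, \eqref{eq:apriori} gives $\Gamma(T_\tau)\le1/r$. The value $0$ is good because $T_0=\tilde G$.

Let $\tau$ be good and $|\tau'-\tau|\,\Gamma(\phi-\kappa)\le r/2$. A signal $y$ solves the loop with $\phi_{\tau'}$ and input $d$ exactly when
\[
y=T_\tau\big(d-(\tau'-\tau)(\phi-\kappa)y\big).
\]
By~\eqref{eq:trunc}, the right side is a contraction on $L_2[0,t]$ for every $t$. Its fixed points are consistent under truncation and depend only on $P_td$, which proves well-posedness. If $d\in L_2$, it is also a contraction on $L_2$, so $y\in L_2$. Thus $\tau'$ is good, and finitely many steps reach $\tau=1$.

\emph{Step 3: comparison.} Assume the hypotheses of Theorem~\ref{thm:ktd}, so that $\kappa$ is stabilizing. The map
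\[
\Pi(\zeta,h)=\re\zeta+j\sqrt{(\im\zeta)^2+h^2}
\]
does not increase distances. The number $\Pi\ell(y,u)$ has real part $\langle u,y\rangle/\norm y^2$ and modulus $\norm u/\norm y$. Therefore
\[
\Pi\mathcal S_\sigma(\phi_\tau)\subset\SRG(\phi_\tau)=\kappa+\tau(\SRG(\phi)-\kappa)\subset\SRG(\phi).
\]
In the coordinates $(\re z,|z|^2)$, hyperbolic geodesics are straight segments, and $\Pi p_G(\mu)$ is the $\mu$-average of the points $-1/G(j\omega)$. It thus lies in the closure of their h-convex hull. Inversion preserves geodesics, so it lies in the closure of $-\SRG'(G)^{-1}$. Hence~\eqref{eq:ktd} implies~\eqref{eq:main}.
\end{proof}

\subsection{The Cycloid Criterion}

To apply Theorem~\ref{thm:main} we must bound the shells of a memoryless operator. For fixed $\theta$ define
\begin{equation}\label{eq:K}
\begin{gathered}
g(x)=|\cos\theta+\cos x|-\cos\theta\cos x,\qquad K(x)=\int_0^x\big(g(\xi)-c(\theta)\big)d\xi,\\
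\beta(\theta)=\max_x\sqrt{K(x)^2+K'(x)^2}.
\end{gathered}
\end{equation}
The function $g$ is even, has mean $c(\theta)$, and has range $[\cos^2\theta,1]$ with $g(0)=1$. So $K$ is odd, $2\pi$-periodic and $C^1$, and $K(\pi)=0$.

\begin{lemma}\label{lem:cycloid}
Let $y,u\in L_2(\R)$ with $y\ne0$ and $|u(t)|\le|y(t)|$ almost everywhere. Then, for every $\theta$,
\begin{equation}\label{eq:key}
\re\big(e^{-j\theta}\zeta(y,u)\big)\le c(\theta)+\beta(\theta)\,\sigma(\mu_y).
\end{equation}
Moreover, $\beta(\theta)\le\sin^2\theta$ and $\beta(\pi/2)=2/\pi$. In particular, $\dist(\zeta(y,u),\mathcal C)\le\sigma(\mu_y)$.
\end{lemma}

\begin{proof}
We have $|\zeta(y,u)|\le1$ and $\beta(\theta)\ge K'(0)=1-c(\theta)$, so~\eqref{eq:key} holds if $\sigma(\mu_y)=1$. Otherwise $\mu_y$ has a finite second moment. The analytic signal $f$, defined by $\hat f=2\hat y$ for $\omega>0$ and $\hat f=0$ for $\omega<0$, then satisfies $f,f'\in L_2(\R;\C)$. Also
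\[
y=\re f,\qquad e^{j\theta}\cdot y=\re(e^{j\theta}f),\qquad\norm f^2=2\norm y^2,\qquad\int f^2dt=0 .
\]
Put $x(t)=2\arg f(t)+\theta$ where $f(t)\ne0$. The last identity gives $\int|f|^2\cos x\,dt=0$. Hence
\begin{align}
\norm y^2\re\big(e^{-j\theta}\zeta(y,u)\big)&=\langle u,e^{j\theta}\cdot y\rangle\le\int|\re f|\,|\re(e^{j\theta}f)|\,dt\notag\\
&=\frac12\int|f|^2|\cos\theta+\cos x|\,dt\notag\\
&=c(\theta)\norm y^2+\frac12\int|f|^2K'(x)\,dt.\label{eq:split}
\end{align}

To bound the last integral, let $V(z)=\frac12|z|^2K(2\arg z+\theta)$ and $V(0)=0$. This is a $C^1$ function on $\C\cong\R^2$. Its gradient has radial component $|z|K$ and angular component $|z|K'$. Its differential therefore satisfies
\[
|dV_z(w)|\le\beta(\theta)|z||w|,\qquad dV_z(jz)=|z|^2K'(2\arg z+\theta).
\]
The function $V(f(t))$ is absolutely continuous and tends to zero as $t\to\pm\infty$. So, for any $\omega_0>0$,
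\[
0=\int dV_f(f')\,dt=\omega_0\int|f|^2K'(x)\,dt+\int dV_f(f'-j\omega_0f)\,dt .
\]
By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\int|f|^2K'(x)\,dt\le\frac{\beta(\theta)}{\omega_0}\norm f\norm{f'-j\omega_0f}
=2\beta(\theta)\norm y^2\Big(\int(\omega/\omega_0-1)^2d\mu_y\Big)^{1/2}.
\]
Inserting this in~\eqref{eq:split} and taking the infimum over $\omega_0$ proves~\eqref{eq:key}.

It remains to estimate $\beta$. If $\sin\theta=0$, then $K=0$. Otherwise $K'$ has range $[-\alpha_1,\alpha_2]$ with $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2=\sin^2\theta$. Write $\max(\alpha_1,\alpha_2)=q\sin^2\theta$, where $q\in[\frac12,1]$. From $K(0)=K(\pi)=0$ we get
\[
|K|\le\frac{\pi\alpha_1\alpha_2}{\alpha_1+\alpha_2}=\pi q(1-q)\sin^2\theta .
\]
Since $\pi^2q^2(1-q)\le4\pi^2/27<1+q$, we have $q^2+\pi^2q^2(1-q)^2\le1$. Thus $\beta(\theta)\le\sin^2\theta$.

For $\theta=\pi/2$ it suffices by symmetry to consider $x\in[0,\pi/2]$. There $K=\sin x-2x/\pi$ and $(K^2+K'^2)'=-4xK'/\pi$. So $K^2+K'^2$ first decreases and then increases. Its larger endpoint value is $(2/\pi)^2$.
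\end{proof}

\begin{theorem}[Cycloid criterion]\label{thm:cycloid}
Let $\kappa$ be stabilizing and $\phi\in\Phi(\kappa,\rho)$. Choose $\lambda\ge0$, $\theta\in\R$, $\omega_0>0$ and $R>R_0$, where
\[
R_0=\sqrt{\rho^2+\lambda^2+2\rho\lambda c(\theta)},\qquad\text{and put}\qquad Q=\frac{(\rho\lambda\beta(\theta))^2}{R^2-R_0^2}.
\]
If $r>0$ and
\begin{equation}\label{eq:cycloid}
|W(j\omega)+\lambda e^{j\theta}|^2\ge(R+r)^2+\Big(1+\frac rR\Big)Q\Big(\frac\omega{\omega_0}-1\Big)^2\qquad\text{for all }\omega>0,
\end{equation}
then~\eqref{eq:loop} is well-posed and $\Gamma(T)\le1/r$.
\end{theorem}

\begin{proof}
Fix $\mu\in\mathcal M_G$ and put $\sigma=\sigma(\mu)$ and $z=\kappa+\lambda e^{j\theta}$. An increment of $\phi_\tau$ has the form $(y,\kappa y+u)$ with $|u|\le\rho|y|$. If $\sigma(\mu_y)\le\sigma$, then Lemma~\ref{lem:cycloid}, applied to $-u/\rho$, gives
\[
\frac{\norm{u-\lambda e^{j\theta}\cdot y}^2}{\norm y^2}\le R_0^2+2\rho\lambda\beta(\theta)\sigma\le R^2+Q\sigma^2 .
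\]
By~\eqref{eq:ell}, $\mathcal S_\sigma(\phi_\tau)$ lies in the ball with center $(z,0)$ and radius $S=\sqrt{R^2+Q\sigma^2}$. On the other hand, integrating~\eqref{eq:cycloid} gives
\[
|p_G(\mu)-(z,0)|^2=\int|W(j\omega)+\lambda e^{j\theta}|^2d\mu\ge(R+r)^2+\Big(1+\frac rR\Big)Q\sigma^2\ge(S+r)^2,
\]
where the last step uses $S\le R+Q\sigma^2/(2R)$. So~\eqref{eq:main} holds, and Theorem~\ref{thm:main} applies.
\end{proof}

Condition~\eqref{eq:cycloid} asks the inverse Nyquist diagram to avoid an off-axis circle, with extra clearance away from $\omega_0$. Taking $\lambda=0$ and $R\downarrow\rho$ recovers the bound $1/(m-\rho)$ whenever $m>\rho$. If $\lambda>0$ and $\sin\theta\ne0$, then $R_0<\rho+\lambda$, so the circle need not enclose $D_\rho(0)$. It always encloses $\rho\,\mathcal C$, and the circles of radius $R_0$ approach the supporting lines of $\rho\,\mathcal C$ as $\lambda\to\infty$.

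The improvement does not depend on light damping.

\begin{corollary}\label{cor:strict}
Let $G$ be strictly proper, $\kappa$ stabilizing and $m\ge\rho$. Suppose that $|W(j\omega)|=m$ at only one frequency $\omega_0\ge0$, and that $W(j\omega_0)$ is not real. Then~\eqref{eq:cycloid} holds, for suitable parameters, with some $r>m-\rho$.
\end{corollary}

\begin{proof}
Since $W(j\omega_0)$ is not real, $\omega_0>0$. Write $W(j\omega_0)=me^{j\theta}$ and fix $c(\theta)<c_1<c_2<1$. Take $R=\rho+\lambda c_1$ and $r=m-\rho+\lambda(c_2-c_1)$. Then
\[
R^2-R_0^2=2\rho\lambda(c_1-c(\theta))+O(\lambda^2).
\]
For small $\lambda>0$ we thus have $R>R_0$ and $(1+r/R)Q\le C\lambda$, with $C$ independent of $\lambda$. The left side of~\eqref{eq:cycloid} minus the right side is at least
\[
(|W|^2-m^2)+\lambda\Big[2\re(e^{-j\theta}W)-2mc_2-C(\omega/\omega_0-1)^2\Big].
\]
The bracket is positive on a neighborhood of $\omega_0$. Outside it, $|W|^2-m^2$ is at least a fixed positive multiple of $|W|^2$. Since $\tilde G$ is stable and strictly proper, $|W|^2/(1+\omega^2)$ is bounded away from zero, so the bracket is $O(|W|^2)$ uniformly in $\omega$. The sum is therefore nonnegative for small $\lambda$.
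\end{proof}

\begin{remark}
Suppose that $\phi$ is only sector bounded, $|\phi(t,p)-\kappa p|\le\rho|p|$. Any solution $y\in\Lte$ also solves the loop with the linear gain $\phi(t,y(t))/y(t)$, set to $\kappa$ where $y(t)=0$. This gain belongs to $\Phi(\kappa,\rho)$. So~\eqref{eq:cycloid}, with $\kappa$ stabilizing, gives the non-incremental bound $\norm{P_ty}\le\norm{P_td}/r$ for every solution.
\end{remark}

\section{Exactness of the Gain Bounds}\label{sec:exact}

\subsection{A Necessary Condition}

Lower bounds on the gain follow from the classical link between incremental gain and linearizations~\cite{willems}. We prove the version we need, which requires no smoothness of $\phi$.

\begin{lemma}\label{lem:lower}
Let $\kappa$ be stabilizing, let $\phi\in\Phi(\kappa,\rho)$ be tight, and let $\Gamma(T)\le1/r<\infty$. Let $v$ be periodic and locally square integrable, and let $y$ be the periodic response of $\tilde G$ to $v$. For every measurable $\delta$ of the same period with $|\delta|\le\rho$, the root mean square norms satisfy
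\[
r\norm y_{\rm rms}\le\norm{v+\delta y}_{\rm rms}.
\]
\end{lemma}

\begin{proof}
Write $G=b/a$ with coprime polynomials, and let $\partial=d/dt$. For $\xi\in C_c^\infty(0,\infty)$, the signals $e=a(\partial)\xi$ and $w=b(\partial)\xi$ satisfy $w=Ge$. Every $y_*\in C_c^\infty(0,\infty)$ equals $Ge_*$ for some $e_*\in\Lte$: solve $b(\partial)\xi_*=y_*$ with zero initial values and put $e_*=a(\partial)\xi_*$.

Thus $y_*$ and $y_*+\varepsilon w$ are the closed-loop outputs for the inputs $e_*+\phi(y_*)$ and $e_*+\varepsilon e+\phi(y_*+\varepsilon w)$. By~\eqref{eq:trunc},
\[
r\norm w\le\norm{e+\varepsilon^{-1}(\phi(y_*+\varepsilon w)-\phi(y_*))}.
\]
By continuity this holds for all $y_*\in L_2$. Lemma~\ref{lem:secant} now gives
\[
r\norm{b(\partial)\xi}\le\norm{(a+\kappa b)(\partial)\xi+\delta\,b(\partial)\xi}.
\]

The polynomial $a+\kappa b$ has no imaginary roots. If $v$ is a trigonometric polynomial, there is hence a trigonometric polynomial $\xi$ with $(a+\kappa b)(\partial)\xi=v$ and $b(\partial)\xi=y$. Multiply $\xi$ by smooth cutoffs with fixed ramps and growing length, and pass to the limit. The claim for general $v$ follows by density, since $\tilde G$ is bounded on the imaginary axis.
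\end{proof}

\subsection{When the SRG Bound Is Exact}

The next theorem allows direct feedthrough and several closest frequencies.

\begin{theorem}\label{thm:dichotomy}
Let $\kappa$ be stabilizing and $m\ge\rho$.
\begin{enumerate}
\item[a.] If $W(j\omega)\in\{m,-m\}$ for some $\omega\in[0,\infty]$, then $1/\Gamma(T)=m-\rho$ for every tight $\phi\in\Phi(\kappa,\rho)$.
\item[b.] Otherwise there is $r>m-\rho$ such that every $\phi\in\Phi(\kappa,\rho)$ gives a well-posed loop with $\Gamma(T)\le1/r$.
\end{enumerate}
\end{theorem}

\begin{proof}
a. If $\Gamma(T)<\infty$, apply Lemma~\ref{lem:lower} with the constant $\delta=\mp\rho$ and sinusoids whose frequencies tend to $\omega$. This gives $1/\Gamma(T)\le m-\rho$. The reverse inequality is trivial for $m=\rho$. For $m>\rho$ it is Theorem~\ref{thm:cycloid} with $\lambda=0$.

b. Define
\[
r=\inf\{\norm{v+u}\mid v\in L_2(\R),\ y=\tilde Gv,\ \norm y=1,\ |u|\le\rho|y|\}.
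\]
Then~\eqref{eq:apriori} holds for every $\phi_\tau$. Step~2 in the proof of Theorem~\ref{thm:main} uses the separation hypothesis only through that inequality, so it suffices to show $r>m-\rho$.

For admissible signals we have $\norm v\ge m$ and
\[
\norm{v+u}\ge\frac{\langle v+u,v\rangle}{\norm v}\ge\norm v-\rho\frac{\langle|y|,|v|\rangle}{\norm v}\ge m-\rho .
\]
Suppose $r=m-\rho$. Along a minimizing sequence, $\norm{v_i}\to m$ and $\langle|y_i|,|v_i|\rangle\to m$. Hence $|v_i|-m|y_i|\to0$ in $L_2(\R)$, and
\begin{equation}\label{eq:limits}
\int|v_i^2-m^2y_i^2|\,dt\to0,\qquad\int(|W(j\omega)|^2-m^2)\,d\mu_{y_i}\to0 .
\end{equation}

The values $W(0)$ and $W(\infty)$ are real or infinite, so their moduli exceed $m$. Since $W$ is rational, the set $\Omega=\{\omega>0\mid|W(j\omega)|=m\}$ is finite and nonempty. Outside any neighborhood of $\Omega$, the function $|W|^2-m^2$ is at least a positive multiple of $|W|^2$. By~\eqref{eq:limits}, the energies of both $y_i$ and $v_i$ at those frequencies tend to zero. Letting $\eta_i\to0$ slowly enough, we obtain
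\[
y_i=\re\sum_{\omega\in\Omega}\alpha_{i\omega}(t)e^{j\omega t}+o(1),\qquad
v_i=\re\sum_{\omega\in\Omega}W(j\omega)\alpha_{i\omega}(t)e^{j\omega t}+o(1)
\]
in $L_2(\R)$. Here the complex envelopes $\alpha_{i\omega}$ have spectrum in $[-\eta_i,\eta_i]$, and $\sum_\omega\norm{\alpha_{i\omega}}^2\to2$.

For a constant vector $\alpha\in\C^\Omega$, put
\[
Y_\alpha(s)=\re\sum_{\omega\in\Omega}\alpha_\omega e^{j\omega s},\qquad Z_\alpha(s)=\re\sum_{\omega\in\Omega}W(j\omega)\alpha_\omega e^{j\omega s}.
\]
If $\alpha\ne0$, neither $Z_\alpha-mY_\alpha$ nor $Z_\alpha+mY_\alpha$ vanishes identically, because $W(j\omega)\ne\pm m$. Both are real analytic, so their product does not vanish identically on $[0,1]$. By homogeneity and compactness, there is $\gamma>0$ with
\begin{equation}\label{eq:analytic}
\int_0^1|Z_\alpha^2-m^2Y_\alpha^2|\,ds\ge\gamma|\alpha|^2\qquad\text{for all }\alpha\in\C^\Omega .
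\end{equation}

Now take $\alpha(t)=(\alpha_{i\omega}(t)e^{j\omega t})_{\omega\in\Omega}$. For $s\in[0,1]$ we have $\norm{\alpha_{i\omega}(\cdot+s)-\alpha_{i\omega}}\le\eta_i\norm{\alpha_{i\omega}}$. Therefore $Y_{\alpha(t)}(s)-y_i(t+s)$ and $Z_{\alpha(t)}(s)-v_i(t+s)$ tend to zero in $L_2(\R\times[0,1])$. Integrating~\eqref{eq:analytic} over $t$ gives $\liminf_i\int|v_i^2-m^2y_i^2|\,dt\ge2\gamma$. This contradicts~\eqref{eq:limits}.
\end{proof}

\begin{remark}
For a tight nonlinearity and $m>\rho$, the SRG bound is thus the true gain exactly when one of the two linear gains $\kappa\pm\rho$ already attains it. In case~b the circle criterion also misses the stability limit. Indeed, the infimum $r$ in the proof is positive at $\rho=m$, and it decreases by at most $\eta$ when $\rho$ increases by $\eta$. Some overlap is therefore always admissible.
\end{remark}

\subsection{A Lightly Damped Resonance}

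We now show that every supporting line of $\mathcal C$ is attained by a true closed-loop gain in the limit.

\begin{theorem}\label{thm:resonance}
Let $\phi\in\Phi(\kappa,\rho)$ be tight. Let $F$ be real rational, proper and stable, with $1/F(j\omega_0)=m_0e^{j\theta}$ for some $\omega_0,m_0\in(0,\infty)$. For $\varepsilon>0$, let $T_\varepsilon$ be the closed loop of $\phi$ and the plant $G_\varepsilon=\tilde G_\varepsilon/(1-\kappa\tilde G_\varepsilon)$, where
\[
\tilde G_\varepsilon(s)=F(s)\,\frac{2\varepsilon s}{s^2+2\varepsilon s+\omega_0^2}.
\]
Then
\begin{equation}\label{eq:limit}
\lim_{\varepsilon\to0}\frac1{\Gamma(T_\varepsilon)}=\max\{m_0-\rho c(\theta),0\}.
\end{equation}
Every positive $r$ below this limit is certified by Theorem~\ref{thm:cycloid} for small $\varepsilon$, whereas the circle margin tends to $m_0-\rho$.
\end{theorem}

\begin{proof}
With $x=(\omega^2-\omega_0^2)/(2\varepsilon\omega)$ we have
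\[
W_\varepsilon(j\omega)=\frac{1+jx}{F(j\omega)},\qquad|W_\varepsilon(j\omega)|\ge\frac{|x|}{\norm F_\infty},\qquad|\omega-\omega_0|\le2\varepsilon|x| .
\]
So $W_\varepsilon\to m_0e^{j\theta}(1+jx)$ uniformly for bounded $x$, and $\min|W_\varepsilon|\to m_0$. This proves the claim about the circle margin.

\emph{Upper bound on the gain.} Let $0<r<m_0-\rho c(\theta)$. Since $R_0-\lambda\to\rho c(\theta)$ as $\lambda\to\infty$, we can fix $\lambda$ and $R>R_0$ with $R+r<\lambda+m_0$. The right side of~\eqref{eq:cycloid} is at most $(R+r)^2+C\varepsilon^2x^2$ for a constant $C$. Hence there is $X$ such that~\eqref{eq:cycloid} holds for $|x|\ge X$ and all small $\varepsilon$. For $|x|\le X$, the left side converges uniformly to $(\lambda+m_0)^2+m_0^2x^2$, which exceeds $(R+r)^2$. So~\eqref{eq:cycloid} holds at all frequencies for small $\varepsilon$.

\emph{Lower bound on the gain.} Put $\rho_1=\min\{\rho,m_0/c(\theta)\}$ and
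\[
\delta(t)=-\rho_1\operatorname{sign}\big(\cos\omega t\,\cos(\omega t+\theta)\big).
\]
Then $\delta(t)\cos\omega t=\re(\zeta e^{j\omega t})+u_h(t)$, where $u_h$ contains only odd harmonics of order at least three. Both $\zeta$ and $\norm{u_h}_{\rm rms}$ are independent of $\omega$, and $\re(e^{-j\theta}\zeta)=-\rho_1c(\theta)$. Choose $\omega=\omega(\varepsilon)$ so that $m_0x=-\im(e^{-j\theta}\zeta)$. Then $\omega\to\omega_0$ and
\[
W_\varepsilon(j\omega)+\zeta\to e^{j\theta}\big(m_0-\rho_1c(\theta)\big).
\]

Take $v=\re(W_\varepsilon(j\omega)e^{j\omega t})-u_h$. Its periodic response is $y=\cos\omega t-y_h$, where $y_h$ is the response to $u_h$. Since $\sup_{k\ge3}|\tilde G_\varepsilon(jk\omega)|\to0$, we have $\norm{y_h}_{\rm rms}\to0$. Finally,
\[
v+\delta y=\re\big((W_\varepsilon(j\omega)+\zeta)e^{j\omega t}\big)-\delta y_h .
\]
Lemma~\ref{lem:lower} gives $\limsup1/\Gamma(T_\varepsilon)\le m_0-\rho_1c(\theta)$, which is the right side of~\eqref{eq:limit}.
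\end{proof}

The limit~\eqref{eq:limit} is the distance from the line $m_0e^{j\theta}(1+j\R)$ to $\rho\,\mathcal C$. For these plants the rule of~\cite{ktd} becomes asymptotically exact once the disk is replaced by the cycloid region. The critical value of $\rho$ grows from $m_0$ to $m_0/c(\theta)$, which is a factor $\pi/2$ at $\theta=\pi/2$.

\section{Example: Unstable Plant with Overlapping SRGs}\label{sec:example}

We return to~\eqref{eq:example}. The plant has one unstable pole, and $\kappa=2$ is stabilizing. In Theorem~\ref{thm:cycloid} we take
\[
\theta=\pi/2,\qquad\lambda=\omega_0=1,\qquad R=1.088,\qquad r=0.01 .
\]
Then $R_0^2=\frac{65}{64}+\frac1{2\pi}<1.1748$ and $\rho\lambda\beta(\theta)=\frac1{4\pi}$, so $(1+r/R)Q<0.72$. Also $|W(j\omega)+j|^2=(1-\omega^2)^2+(1+0.1\omega)^2$. With $\omega=1-q$, condition~\eqref{eq:cycloid} follows from
\[
q^2\big((2-q)^2-0.71\big)-0.22q+0.004396\ge0\qquad(q\le1).
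\]
For $q\le0$ every term is nonnegative. For $0\le q\le0.1$ the expression is at least $2.9q^2-0.22q+0.004396$, whose discriminant is negative. On $[0.1,1]$ the function $q((2-q)^2-0.71)$ is concave and equals $0.29$ at both ends, so it exceeds $0.22$.

Hence the loop is well-posed and $\Gamma(T)\le100$, although the SRGs overlap. If the amplitude $1/8$ in~\eqref{eq:example} is lowered to $0.099$, the sets become disjoint. Since $m^2=0.009975$, Theorem~\ref{thm:ktd} then gives no bound below $1100$, by~\eqref{eq:circle}, while the bound $100$ remains valid.

\section{Conclusion and Outlook}\label{sec:conclusion}

Comparing the plant and the nonlinearity at matching bandwidth weakens the SRG separation condition for scalar Lur'e systems, while keeping well-posedness and the incremental gain bound. For memoryless slope-restricted nonlinearities this leads to the cycloid criterion. For tight static nonlinearities, the SRG bound can be improved unless a linear gain attains it, and the new criterion is asymptotically exact for one lightly damped resonance.

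Two questions remain open. When several frequencies are equally close to the critical disk, Theorem~\ref{thm:dichotomy} proves an improvement without giving its size, and an explicit multi-band form of Lemma~\ref{lem:cycloid} would be useful. It would also be of interest to compute the shells of dynamic elements and of multivariable nonlinearities.

\end{document}
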